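# The Communication Complexity of Stability Certification and Control from Local Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents that each hold a few measurements of a linear system can always design a controller by assembling the whole model. We determine when they can do with less. Consider a plant with $n$ states and $m$ inputs, scaled so that $\|A\|,\|B\|\le1$. Suppose that its Riccati solution has norm at most $2^L$, and that its optimal closed-loop transition matrix is bounded by $2^Le^{-t/\tau}$, where $\tau\le2^L$. The data are noise-free, and each agent can form an additive share of $(A,B)$. For $n$, $\tau$ and $L/\log n$ above an absolute constant, we prove that
$$\Theta\big(nL\min\{n,\;m\tau L\}\big)$$
bits are necessary and sufficient, in the worst case, on a link that splits the agents evenly. A deterministic protocol computes the linear-quadratic regulator (LQR) to high accuracy within this budget. No randomized protocol can find even one stabilizing gain with asymptotically less. Thus control is cheaper than identification exactly when $m\tau L\ll n$. On the hard plants, any always-correct protocol also discloses asymptotically as much information as one side would by handing over its raw samples. For stability certification, we determine the communication up to a factor $O(L^2)$.

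## 1 Introduction

Direct data-driven control aims to obtain a controller from measurements without first building a model [2,3]. Malladi and Monshizadeh [1] recently brought this aim to a setting in which the measurements are scattered, possibly one sample per agent. They write the state matrix as a sum of locally known shares. They then give coupled Lyapunov and Riccati flows that converge to a stability certificate and to the LQR solution.

*Motivation and Challenges.* There are two reasons for keeping data local: pooling is expensive, and pooling exposes the plant. The flows of [1], however, exchange $n\times n$ matrices, so a single message is as large as the model. A single-input gain has only $n$ entries, and a verdict on stability is one bit. This leaves a basic question open. Can the agents certify or control the system while exchanging, and disclosing, much less than the model itself?

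A negative answer has to cover every interactive protocol. It also has to cover every stabilizing gain, including arbitrarily large ones. Counting the possible outputs does not suffice, because we will see that the required communication can greatly exceed the length of the output. A positive answer has to avoid the Riccati matrix altogether. It must also cope with rounding errors, which an unstable plant amplifies exponentially.

*Related work.* The closest predecessor is by Tanaka and Langbort [4]. They count the real numbers that two parties must send to a designer. For certain divisions of the model, they show that exact optimal design has maximal complexity, while suboptimal design can be cheaper. Limits on the performance of design methods with restricted model access appear in [5]. We count bits, allow arbitrary interaction, and prove a lower bound for stabilization alone. Data rates within a running loop [6,7] and control communication complexity [8] concern a different resource.

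Stabilization can require fewer samples than identification [3,9], and nearly uncontrollable plants can require many [10,11]. Communication bounds are known for regression, linear systems and linear programming [12–14]. Query bounds are known for linear systems [15] and for quantum Hurwitz testing [16]. We know of no earlier matching bounds in bits for stabilization or LQR design.

Several ingredients below are classical. Computing a gain without the Riccati matrix goes back to the Chandrasekhar equations [17]. Our protocol follows the idea of solving one open-loop problem per input [18]; see [19] for a Krylov method with the same aim. Interpolation constraints at unstable poles are a standard tool in simultaneous stabilization [20]. Our inner-product estimate adapts an argument of Chor and Goldreich [21].

*Contributions.* The upper bounds assume noise-free additive shares. The lower bounds assume that $n$, $\tau$ and $L/\log n$ exceed an absolute constant. They hold even when $B$ is public and the sampled states are the coordinate vectors.

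First, we consider distinguishing a matrix with time constant $\tau$ and overshoot $2^L$ from a non-Hurwitz matrix. Across an even split of the agents, this takes $n\min\{n,\tau\}$ bits up to powers of $L$ (Theorem 1).

Second, we compute the LQR gain with $O(nL\min\{n,m\tau L\})$ bits per link (Theorem 2). The protocol needs no initial stabilizing gain, no coupling gain and no prior knowledge of $B$.

Third, and mainly, we prove the matching lower bound for finding any stabilizing gain (Theorem 3). The bound applies to the information that the two sides learn about each other, whatever the length of their messages. It rests on a family of plants in which every stabilizing gain encodes one long inner product between the two sides' data.

Sections 2 and 3 give the preliminaries and the problems. Section 4 describes the communication primitive. Sections 5 and 6 treat certification and control, and Section 7 relaxes two assumptions. Section 8 concludes. Two technical proofs are in the Appendix.

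## 2 Notations and preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\dagger$ for the adjoint, and $\mathrm i$ for the imaginary unit. Information is measured in bits. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A matrix $F$ is *$(\tau,\mu)$-stable* if $\|e^{Ft}\|\le\mu e^{-t/\tau}$ for all $t\ge0$. We use three elementary facts.

**(F1)** If $F$ is $(\tau,\mu)$-stable and $\|E\|\le1/(2\mu\tau)$, then $F+E$ is $(2\tau,\mu)$-stable. This follows from Gronwall's inequality.

**(F2)** Suppose that the spectrum of $F$ lies to the left of the line $\operatorname{Re}s=-1/\tau$, and that $\|(sI-F)^{-1}\|\le\gamma$ on this line. Then $F$ is $(\tau,(\gamma+1)(\|F\|+1))$-stable. To see this, apply Cauchy's formula on the boundary of $\{|s|\le\|F\|+1,\ \operatorname{Re}s\le-1/\tau\}$.

**(F3)** If $\|F\|\le2$, $T\ge1$ and $0\le t\le T$, then
$$\Big\|e^{Ft}-\sum_{j<\nu}\frac{(Ft)^j}{j!}\Big\|\le e^{2T}\Big(\frac{2eT}{\nu}\Big)^{\nu}.$$
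For any fixed $a$, some $\nu=O(T)$ makes the right side at most $e^{-aT}$.

We also use two facts about randomized two-party protocols [22]. Let the inputs $X,Y$ be independent, and let the transcript $\Pi$ include the common randomness. Then $X$ and $Y$ remain independent given $\Pi$, and
$$I(X;\Pi\mid Y)+I(Y;\Pi\mid X)=I(X,Y;\Pi)\le\text{worst-case number of bits sent}.\tag{1}$$
Second, deciding with success probability $2/3$ whether two vectors in $\{0,1\}^D$ have disjoint supports requires $\Omega(D)$ bits [23,24].

## 3 Problem statement

Consider the system
$$\dot x=Ax+Bu,\qquad A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times m},\quad m\le n,$$
with time scaled so that $\|A\|,\|B\|\le1$. There are $N$ agents on a connected undirected graph. Agent $i$ holds a sample $(x_i,u_i,r_i)$ with $r_i=Ax_i+Bu_i$. Two parameters $\tau$ and $\mu$ are public, and throughout
$$1\le\tau\le\mu,\qquad 2\le n\le\mu,\qquad N\le\mu,\qquad L:=\log_2\mu .$$

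In a *protocol*, neighbors exchange binary strings for finitely many rounds. Local computation and private or common randomness are free. The *load* is the worst-case number of bits carried by a link. A *cut of size $k$* divides the agents into two groups, the smaller of which has $k$ members. The messages crossing a cut form a two-party protocol.

**Problem 1.** Given that $A$ is either $(\tau,\mu)$-stable or not Hurwitz, decide which is the case.

For the control problem we take identity weights, to which other positive definite weights reduce by a public change of coordinates. Let $P^*$ be the stabilizing solution of
$$A^\top P+PA+I-PBB^\top P=0,\tag{2}$$
and put $K^*=-B^\top P^*$ and $A_{cl}=A+BK^*$. Let $\mathcal R(\tau,\mu)$ be the class of stabilizable pairs with $\|A\|,\|B\|\le1$ for which $\|P^*\|\le\mu$ and $A_{cl}$ is $(\tau,\mu)$-stable. Every normalized stabilizable pair belongs to such a class.

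**Problem 2.** Given that $(A,B)\in\mathcal R(\tau,\mu)$, find (a) a gain $K$ with $\|K-K^*\|\le\mu^{-3}$, or (b) any gain $K$ for which $A+BK$ is Hurwitz.

By (F1), a solution of (a) solves (b). Higher accuracy is obtained by increasing $\mu$.

Our protocols start from the splitting introduced in [1].

**Assumption 1.** Agent $i$ knows matrices $A_i,B_i$ of norm at most $\mu$, with $\sum_iA_i=A$ and $\sum_iB_i=B$.

Let $\varphi_i=\operatorname{col}(x_i,u_i)$ and $\Sigma=\sum_i\varphi_i\varphi_i^\top$. If the $\varphi_i$ are public and $\Sigma$ has condition number at most $\mu^2/2$, then $[A_i\ B_i]=r_i\varphi_i^\top\Sigma^{-1}$ satisfies the assumption without any communication. Section 7.2 treats private $\varphi_i$.

The lower bounds use *coordinate data*: $N=n$, $x_i=e_i$, $u_i=0$, and $B$ is public. Agent $i$ then holds column $i$ of $A$, and Assumption 1 holds with $A_i=r_ie_i^\top$ and $B_i=B/n$.

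## 4 Data-based product scheme

All our protocols access $A$ through products with vectors. The following scheme rounds these products so that all of them are exact for one nearby matrix. Rounding errors therefore never need to be tracked through unstable dynamics.

**Lemma 1.** *Let Assumption 1 hold and $0<\epsilon\le1$. Consider a deterministic procedure that accesses $A$ through at most $\nu$ adaptively chosen products $Av$ or $A^\top v$. With load $O(n\min\{n,\nu\}\log(\mu/\epsilon))$, all agents can obtain the output of this procedure on some matrix $\tilde A$ with $\|\tilde A-A\|\le\epsilon$.*

**Proof.** Let $v$ be a public unit vector. Each agent rounds the entries of $A_iv$ to multiples of $\epsilon/(2Nn^{3/2})$. The results are summed along a spanning tree, and the sum is broadcast. This gives a public $\hat y$ with $\|\hat y-Av\|\le\epsilon/(2n)$, at load $O(n\log(\mu/\epsilon))$. The same applies to $A^\top v$.

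Let $V$ and $W$ be the orthogonal projectors onto the spans of the vectors so far multiplied by $A$ and by $A^\top$, respectively. Starting from $\tilde A=A$, we maintain two properties: $\tilde AV$ and $W\tilde A$ are public, and
$$(I-W)(\tilde A-A)(I-V)=0 .$$

By linearity, a new product with $A$ either is already known or reduces to a unit vector $v$ with $Vv=0$. In the second case the agents obtain $\hat y$, and we add $(I-W)(\hat y-Av)v^\top$ to $\tilde A$. Earlier answers are unchanged, and the new answer
$$\tilde Av=W\tilde Av+(I-W)\hat y$$
is public. Both properties persist when $v$ is added to the range of $V$. Products with $A^\top$ are handled symmetrically. There are at most $\min\{2n,\nu\}$ updates, each of norm at most $\epsilon/(2n)$. ∎

Summing rounded shares likewise gives a public $\tilde B$ with $\|\tilde B-B\|\le\epsilon$, at load $O(nm\log(\mu/\epsilon))$.

## 5 Communication needed to certify stability

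**Theorem 1.** *(i) Under Assumption 1, a protocol with load $O(nL\min\{n,\tau L\})$ always accepts a $(\tau,\mu)$-stable $A$, and rejects each non-Hurwitz $A$ with probability at least $3/4$.*

*(ii) There is an absolute constant $C_0$ with the following property. Let $n,\tau\ge C_0$ and $\mu\ge n^{C_0}$. Every protocol that solves Problem 1 on coordinate data with probability $2/3$ sends, in the worst case,*
$$\Omega\big(n\min\{k,\ \tau,\ n/\log n\}\big)$$
*bits across any given cut of size $k\ge2$.*

For $k=\Omega(n)$, the two bounds differ by a factor $O(L^2)$.

The lower bound places a separate disjointness test at each of $M$ frequencies. Replacing $\tau$ by $\min\{\tau,n\}$, we may assume $\tau\le n$. Put
$$\delta=\frac2\tau,\quad \ell=\lceil3\log_2n\rceil,\quad d=\Big\lfloor \frac n8\Big\rfloor,\quad M=\Big\lfloor\min\Big\{\frac k2,\frac{\tau}{2^{13}},\frac n{8\ell}\Big\}\Big\rfloor .$$
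For $1\le j\le M$, let $\omega_j=512\delta j\le1/8$ and $a_j,b_j\in\{0,1\}^d$. Consider the complex system
$$\begin{aligned}
\dot z_{j,1}&=(\mathrm i\omega_j-\delta)z_{j,1}+\tfrac1n b_j^\top h,\\
\dot z_{j,p}&=(\mathrm i\omega_j-\delta)z_{j,p}+4\delta z_{j,p-1},\qquad 2\le p\le\ell,\\
\dot h&=-\tfrac12h+\tfrac1n\textstyle\sum_{l}a_lz_{l,\ell}.
\end{aligned}\tag{3}$$
Its matrix satisfies $\|A\|\le\frac12+4\delta+2\sqrt{Md}/n\le1$.

**Lemma 2.** *If $b_j^\top a_j=0$ for every $j$, then (3) is $(\tau,n^{O(1)})$-stable. Otherwise it has an eigenvalue with positive real part.*

**Proof.** Let $A_0$ be the matrix of (3) with the terms $a_lz_{l,\ell}$ removed. Its eigenvalues are $\mathrm i\omega_j-\delta$ and $-1/2$. Restoring these terms closes a loop with the $M\times M$ transfer matrix
$$\Phi_{jl}(s)=\gamma(s)\,\sigma_j^{-\ell}\,b_j^\top a_l,\qquad \sigma_j=\frac{s+\delta-\mathrm i\omega_j}{4\delta},\qquad\gamma(s)=\frac1{4\delta n^2(s+\frac12)} .$$
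Thus $\det(sI-A)=\det(sI-A_0)\det(I-\Phi(s))$. For $\operatorname{Re}s\ge-1/4$ we have $|\gamma|\le1/(2n)$, and hence $|\Phi_{jl}|\le|\sigma_j|^{-\ell}$. Also $|\sigma_j-\sigma_l|\ge128$ for $j\ne l$.

Suppose first that every $b_j^\top a_j$ vanishes, and let $\operatorname{Re}s\ge-1/\tau$. All $|\sigma_j|$ are at least $1/8$, and at most one is below $64$. Hence $|\sigma_j\sigma_l|\ge8$ for $j\ne l$. Since $\Phi$ has zero diagonal, $\|\Phi^2\|\le M^28^{-\ell}\le1/2$.

Because $8^\ell\le8n^9$, both $(sI-A_0)^{-1}$ and $(I-\Phi)^{-1}=(I+\Phi)(I-\Phi^2)^{-1}$ have norm at most $n^{O(1)}$. By the Woodbury identity, so does $(sI-A)^{-1}$. The first claim follows from (F2).

Now suppose that $b_j^\top a_j\ge1$, and consider the disc $|\sigma_j|\le1$. On it, $|s|\le1/4$ and $|\sigma_l|\ge127$ for $l\ne j$. The submatrix of $I-\Phi$ without row and column $j$ therefore has an inverse of norm at most $2$. Its Schur complement is $1-\sigma_j^{-\ell}\psi$, where
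$$\psi=\gamma(s)\big(b_j^\top a_j+e(s)\big),\qquad |e(s)|\le2nM\,127^{-\ell}\le\tfrac14,$$
and $e$ is continuous on the disc. It follows that $\operatorname{Re}\psi>0$ and $2^{-\ell}\le|\psi|\le1$.

The principal root $\psi^{1/\ell}$, viewed as a function of $\sigma_j$, thus maps the closed unit disc continuously into itself. By Brouwer's theorem it has a fixed point. At that point the Schur complement vanishes, and $\operatorname{Re}\sigma_j\ge\frac12\cos\frac{\pi}{2\ell}>\frac14$. The corresponding $s$ is an eigenvalue of $A$ with $\operatorname{Re}s>0$. ∎

**Proof of Theorem 1.** (i) Take $T=C\tau L$ and $\epsilon=\mu^{-C}$, with the constant $C$ so large that
$$3\mu\sqrt n\,\big(e^{-T/(2\tau)}+2\tau\epsilon\big)<n^{-1/2}.\tag{4}$$
Draw a public uniform vector $g\in\{\pm1\}^n$. By Lemma 1 and (F3), $O(T)$ products give a polynomial $\hat x(t)$ within $e^{-T}\sqrt n$ of $x(t)=e^{\tilde At}g$ on $[0,T]$. The test passes if
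$$\|\hat x(t)\|\le2\mu\sqrt n\,e^{-t/(2\tau)}\qquad\text{for all }t\in[0,T].$$
By (F1), a $(\tau,\mu)$-stable matrix always passes.

Suppose instead that $w^\dagger A=\lambda w^\dagger$ with $\|w\|=1$ and $\operatorname{Re}\lambda\ge0$. Then
$$w^\dagger g=e^{-\lambda T}w^\dagger x(T)-\int_0^Te^{-\lambda t}w^\dagger(\tilde A-A)x(t)\,dt .$$
If the test passes, then $\|x(t)\|\le3\mu\sqrt n\,e^{-t/(2\tau)}$ on $[0,T]$, and (4) gives $|w^\dagger g|<n^{-1/2}$. Some entry of $w$ has modulus at least $n^{-1/2}$. Conditioning on the other entries of $g$ shows that this event has probability at most $1/2$. The agents accept if two independent tests pass.

(ii) Separate the real and imaginary parts of (3), and add decoupled states $\dot x=-x/2$ until the dimension is $n$. This preserves the norm bound and both conclusions of Lemma 2. Only $2M\le k$ columns depend on the $a_j$. Another $2d\le n-k$ columns depend on the $b_j$, and the rest are fixed.

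Order the coordinates so that these two sets of columns lie on opposite sides of the cut. By Lemma 2, the protocol then decides disjointness on $Md$ bits. This requires $\Omega(Md)$ bits. ∎

## 6 Communication needed to stabilize and to solve the LQR problem

### 6.1 A protocol that never forms the Riccati matrix

**Theorem 2.** *Under Assumption 1, a deterministic protocol with load $O(nL\min\{n,m\tau L\})$ gives all agents a common solution of Problem 2(a).*

We need to know that a finite horizon and a perturbed plant suffice.

**Lemma 3.** *Let $(A,B)\in\mathcal R(\tau,\mu)$ and $\|\tilde A-A\|,\|\tilde B-B\|\le\epsilon\le1/(32\mu^2)$. The solution of*
$$\dot{\tilde P}=\tilde A^\top\tilde P+\tilde P\tilde A+I-\tilde P\tilde B\tilde B^\top\tilde P,\qquad\tilde P(0)=0,\tag{5}$$
*satisfies $\|\tilde P(t)-P^*\|\le16\mu^3\epsilon+4\mu^5e^{-2t/\tau}$ for all $t\ge0$.*

**Proof.** See Appendix A.1. ∎

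**Proof of Theorem 2.** Take $T=C\tau L$ and $\epsilon=\mu^{-C}$. For a large constant $C$, Lemma 3 gives
$$\|\tilde P(T)\tilde B-P^*B\|\le\mu^{-3}/2$$
for every pair $(\tilde A,\tilde B)$ within $\epsilon$ of $(A,B)$. By Lemma 1, it suffices to approximate $\tilde P(T)\tilde B$ from a public $\tilde B$ and $O(mT)$ exact products with $\tilde A$ and $\tilde A^\top$.

Put $S(t)=e^{\tilde At}\tilde B$, and define maps into $L^2([0,T];\mathbb R^n)$ by
$$(\mathcal Fx_0)(t)=e^{\tilde At}x_0,\qquad(\mathcal Gu)(t)=\int_0^tS(t-s)u(s)\,ds .$$
The optimal finite-horizon cost is $x_0^\top\tilde P(T)x_0=\min_u\big(\|\mathcal Fx_0+\mathcal Gu\|^2+\|u\|^2\big)$. Hence $\tilde P(T)=\mathcal F^\dagger(I+\mathcal G\mathcal G^\dagger)^{-1}\mathcal F$, and
$$\tilde P(T)\tilde B=\int_0^Te^{\tilde A^\top t}\,\Xi(t)\,dt,\qquad\Xi=(I+\mathcal G\mathcal G^\dagger)^{-1}S,\tag{6}$$
where the inverse acts on each column. The trajectory $\Xi$ depends on the plant only through $S$. This leads to a protocol in three steps.

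1. Compute $\tilde A^j\tilde B$ for $j<\nu$, and form $\hat S(t)=\sum_{j<\nu}t^j\tilde A^j\tilde B/j!$.
2. Without communication, compute $\hat\Xi$ from $\hat S$ as in (6), together with the $n\times m$ moments $\Xi_j=\int_0^T(t^j/j!)\,\hat\Xi(t)\,dt$.
3. Compute $K^\top=-\sum_{j<\nu}(\tilde A^\top)^j\,\Xi_j$ by Horner's rule.

These steps use fewer than $2m\nu$ products. By (F3), we may choose $\nu=O(T)$ so that the exponentials are truncated with error at most $e^{-aT}$, for any fixed $a$.

Every factor in (6) has norm at most $e^{O(T)}$. The inverse has norm at most $1$, both before and after truncation. The resolvent identity therefore gives $\|K^\top+\tilde P(T)\tilde B\|\le e^{(C_1-a)T}$ for an absolute constant $C_1$. For large $a$, this is at most $\mu^{-3}/2$. ∎

### 6.2 A lower bound for every stabilizing gain

**Theorem 3.** *There is an absolute constant $C_0$ with the following property. Let $n,\tau\ge C_0$ and $\mu\ge n^{C_0}$, and fix a cut of size $k\ge4$ among $n$ agents. There is a family of plants $(A(X,Y),B)\in\mathcal R(\tau,\mu)$, indexed by independent uniform variables $X$ and $Y$, such that:*

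*(i) The coordinate data on one side are a one-to-one function of $X$, and those on the other side are a one-to-one function of $Y$. Each variable has entropy*
$$\mathsf H=\Omega\big(nL\min\{k,\ m\tau L\}\big).$$

*(ii) Suppose that a designated agent outputs a stabilizing gain with probability at least $\alpha$. Then the transcript $\Pi$ across the cut satisfies*
$$I(X;\Pi\mid Y)+I(Y;\Pi\mid X)\ge\Big(\alpha-\frac{47}n\Big)\mathsf H .\tag{7}$$
*In particular, at least this many bits cross the cut in the worst case.*

The construction uses pairs of almost equal unstable poles. At these poles, the values of the closed-loop characteristic polynomial are tied to the data. A Hurwitz polynomial takes almost equal values at nearby points of the right half-plane. A stabilizing gain must therefore compensate for the data, and this reveals them.

*Parameters.* Replacing $\tau$ by $\min\{\tau,n\}$ shrinks the class and leaves $\min\{k,m\tau L\}$ unchanged. We thus assume $16\le\tau\le n$. Let $\Gamma=\mu^{1/C_0}\ge n$, and choose a prime $q\in[\Gamma,2\Gamma]$. The exponents in bounds of the form $\Gamma^{O(1)}$ will not depend on $C_0$. Put
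$$\bar m=\min\Big\{m,\Big\lfloor\frac k4\Big\rfloor\Big\},\quad M=\Big\lfloor\min\Big\{\frac k{4\bar m},\ \tau\ln\Gamma\Big\}\Big\rfloor,\quad d=\Big\lfloor\frac n4\Big\rfloor,\quad\delta=\frac2\tau .$$
Only $\bar m$ inputs are used, and the other columns of $B$ are zero. For $j\in J=\{\pm1,\dots,\pm M\}$, let
$$\lambda_j=\delta+\frac{\mathrm ij}{4M}.$$

The private variables are $X=(X_1,\dots,X_M)$ and $Y=(Y_1,\dots,Y_M)$. Each $X_j$ is $d\times\bar m$, each $Y_j$ is $\bar m\times d$, and all entries are independent and uniform in $\{0,\dots,q-1\}$. Set $X_{-j}=X_j$ and $Y_{-j}=Y_j$. The integer
$$\langle X,Y\rangle=\sum_{j=1}^M\operatorname{tr}(Y_jX_j)$$
is an inner product of length $D=M\bar md$.

For distinct points $\zeta_a$ in the open right half-plane, we call $[1/(\zeta_a+\bar\zeta_b)]_{a,b}$ their Cauchy matrix.

**Lemma 4.** *Let $0<\eta\le\delta$. Let $\mathcal C_0$ be the Cauchy matrix of $\{\lambda_j\}_{j\in J}$, and $\mathcal C_1$ that of $\{\lambda_j,\lambda_j+\eta\}_{j\in J}$. Then $\|\mathcal C_0^{-1}\|\le\Gamma^{O(1)}$ and $\|\mathcal C_1^{-1}\|\le\eta^{-2}\Gamma^{O(1)}$.*

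**Proof.** A Cauchy matrix $\mathcal C$ is the Gram matrix of the functions $e^{-\zeta_at}$ on $[0,\infty)$, so it is positive definite. Cauchy's determinant formula gives
$$(\mathcal C^{-1})_{aa}=2\operatorname{Re}\zeta_a\prod_{b\ne a}\Big(1+\frac{4\operatorname{Re}\zeta_a\operatorname{Re}\zeta_b}{|\zeta_a-\zeta_b|^2}\Big).$$
If two imaginary parts differ by $p/(4M)$ with $p\ge1$, the corresponding factor is at most $1+(16\delta M/p)^2$. For fixed $a$, each $p$ occurs at most four times. Since
$$\prod_{p\ge1}\Big(1+\frac{t^2}{p^2}\Big)=\frac{\sinh\pi t}{\pi t}\le e^{\pi t},$$
these factors contribute at most $e^{64\pi\delta M}\le\Gamma^{128\pi}$. In $\mathcal C_1$ there is one further factor, which is at most $2\eta^{-2}$. Now use $\|\mathcal C^{-1}\|\le\operatorname{tr}\mathcal C^{-1}$. ∎

*The plant.* Let $\theta=\Gamma^{-c}$, $\eta=\theta^2/(5n^3)$ and $\beta=\Gamma^{-4}$, where $c$ is fixed below. Define matrices $\hat X_l$, $l\in J$, by
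$$\sum_{l\in J}\frac{\hat X_l}{\lambda_j+\bar\lambda_l}=\theta\Big(\lambda_j+\frac12\Big)X_j,\qquad j\in J.\tag{8}$$
With $z_j,w_j,v_j\in\mathbb C^{\bar m}$ for $j\in J$ and $h\in\mathbb C^d$, consider
$$\begin{aligned}
\dot z_j&=-\bar\lambda_jz_j+\beta u,&\qquad\dot w_j&=\lambda_jw_j+\theta Y_jh+\beta u,\\
\dot h&=-\tfrac12h+\textstyle\sum_{l\in J}\hat X_lz_l,&\dot v_j&=(\lambda_j+\eta)v_j+\beta u .
\end{aligned}\tag{9}$$
There are $6M\bar m+d\le n$ states. Any remaining states obey $\dot x=-x/2$.

By Lemma 4, an absolute constant $c$ ensures that the off-diagonal part of the state matrix has norm at most $1/2$, and that
$$\theta^2n^5q^4\le1/5.\tag{10}$$
The diagonal entries have modulus at most $1/2$, so $\|A\|\le1$. Also $\|B\|^2=6M\beta^2\le\tau^{-6}/4$.

Uniqueness in (8) shows that $\hat X_{-l}$ is the complex conjugate of $\hat X_l$. Apply the unitary map
$$(z_j,z_{-j})\mapsto\big(z_j+z_{-j},\ -\mathrm i(z_j-z_{-j})\big)/\sqrt2$$
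for $j>0$, and do the same for $w$ and $v$. This turns (9) into a real pair $(A(X,Y),B)$.

The $2M\bar m\le k$ columns belonging to $z$ are a one-to-one function of $X$. The $d\le n-k$ columns belonging to $h$ are a one-to-one function of $Y$. All other columns are fixed. We order the coordinates so that the first set lies on the smaller side of the cut and the second on the larger side. Since the change of coordinates is unitary, we continue to calculate with (9).

By (8), the transfer matrix from $u$ to $h$ equals $\beta\theta X_j$ at $s=\lambda_j$. The transfer matrix from $u$ to $w_j$ therefore has residue $\beta G_j$ at this point, where
$$G_j=I+\theta^2Y_jX_j,\qquad\|G_j-I\|\le\theta^2n^2q^2\le\tfrac12.\tag{11}$$

The proof of Theorem 3 needs three more results. The first shows that these plants belong to the stated class.

**Lemma 5.** *For all $X$ and $Y$, the pair $(A(X,Y),B)$ lies in $\mathcal R(\tau,\Gamma^{O(1)})$.*

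**Proof.** We first bound $P^*$. Write the subsystem $\xi=\operatorname{col}(z,h)$ as $\dot\xi=A_s\xi+B_su$ with $h=C_s\xi$. Its triangular form gives $\|e^{A_st}\|\le(1+t)e^{-\delta t}$. Define
$$\hat w_j=\beta^{-1}G_j^{-1}\big(w_j+\theta Y_jC_s(\lambda_jI-A_s)^{-1}\xi\big),\qquad\hat v_j=\beta^{-1}v_j .$$
This change of variables and its inverse have norm at most $\Gamma^{O(1)}$. Using $C_s(\lambda_jI-A_s)^{-1}B_s=\beta\theta X_j$, we obtain
$$\dot{\hat w}_j=\lambda_j\hat w_j+u,\qquad\dot{\hat v}_j=(\lambda_j+\eta)\hat v_j+u .$$

Let $y=\operatorname{col}(\hat w,\hat v)$, and let $\Lambda$ be the diagonal matrix of these $4M$ poles. Then $\Lambda\mathcal C_1+\mathcal C_1\Lambda^\dagger=\mathbf 1\mathbf 1^\top$, where $\mathbf 1$ is the vector of ones. The feedback $u=-(\mathbf 1^\top\mathcal C_1^{-1}\otimes I)y$ therefore gives
$$y(t)=\big(\mathcal C_1e^{-\Lambda^\dagger t}\mathcal C_1^{-1}\otimes I\big)y(0).$$
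By Lemma 4 and $\|\mathcal C_1\|\le2M/\delta$, the signals $y$, $u$ and $\xi$ have $L^2$ norm at most $\Gamma^{O(1)}\|x(0)\|$. In real coordinates, taking the real part of this input does not increase the cost. Hence the pair is stabilizable and $\|P^*\|\le\Gamma^{O(1)}$.

Next we bound the optimal closed loop. On the strip $|\operatorname{Re}s|\le1/\tau$, every diagonal entry of (9) is at distance at least $1/\tau$ from $s$. The couplings run only from $z$ to $h$ and from $h$ to $w$. The Neumann series of the resolvent thus has three terms, and $\|(sI-A)^{-1}\|\le\tau^3$. Consider the Hamiltonian matrix
$$\mathcal H=\begin{bmatrix}A&-BB^\top\\-I&-A^\top\end{bmatrix}.$$
Without the block $BB^\top$, its resolvent has norm at most $2\tau^6$ on the strip. Since $\|B\|^2\le\tau^{-6}/4$, we get $\|(sI-\mathcal H)^{-1}\|\le4\tau^6$ there.

By (2), $\mathcal H\operatorname{col}(I,P^*)=\operatorname{col}(I,P^*)A_{cl}$. Hence $A_{cl}$ has no eigenvalue in the strip, and there
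$$(sI-A_{cl})^{-1}=[\,I\ \ 0\,](sI-\mathcal H)^{-1}\operatorname{col}(I,P^*).$$
Since $A_{cl}$ is Hurwitz and $\|A_{cl}\|\le1+\|P^*\|$, (F2) completes the proof. ∎

The second result is the central step. It assumes no bound on the gain and no stability margin.

**Lemma 6.** *Let $K$ be any gain for which $A(X,Y)+BK$ is Hurwitz, and put $p_0(s)=\det(sI-A(0,0)-BK)$. Then $\langle X,Y\rangle$ is the integer nearest to*
$$\theta^{-2}\sum_{j=1}^M\ln\left|\frac{p_0(\lambda_j+\eta)}{p_0(\lambda_j)}\right|.\tag{12}$$
*In particular, $K$ alone determines $\langle X,Y\rangle$.*

**Proof.** Discard the unused inputs, and write $A=A(X,Y)$. The closed-loop characteristic polynomial is
$$p(s)=\chi(s)\det\big(I-K(sI-A)^{-1}B\big),\qquad\chi(s)=\det(sI-A).$$
Because (9) is triangular, $\chi$ does not depend on $X$ or $Y$. Factor it as $(s-\lambda_j)^{\bar m}\chi_j(s)$.

The state $w_j$ drives no other state. As $s\to\lambda_j$, the matrix $(s-\lambda_j)(sI-A)^{-1}B$ therefore tends to a matrix whose only nonzero block is $\beta G_j$, in position $w_j$. If $K_{w_j}$ is the corresponding block of $K$, then
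$$p(\lambda_j)=\chi_j(\lambda_j)\det(-\beta K_{w_j})\det G_j .$$
The same calculation applies at $\lambda_j+\eta$, with $v_j$ in place of $w_j$ and $I$ in place of $G_j$. Comparing with the case $X=Y=0$ gives
$$p(\lambda_j)=p_0(\lambda_j)\det G_j,\qquad p(\lambda_j+\eta)=p_0(\lambda_j+\eta).\tag{13}$$
These values are nonzero because $p$ is Hurwitz. The sum in (12) thus equals
$$\sum_{j=1}^M\ln|\det G_j|+\sum_{j=1}^M\ln\left|\frac{p(\lambda_j+\eta)}{p(\lambda_j)}\right|.\tag{14}$$

Every root of $p$ is at distance at least $\delta$ from the segment $[\lambda_j,\lambda_j+\eta]$. Hence $|p'/p|\le n/\delta$ on that segment. The second sum in (14) therefore has modulus at most $Mn\eta/\delta\le\theta^2/10$.

For the first sum, we use $\big|\ln|1+\rho|-\operatorname{Re}\rho\big|\le|\rho|^2$, valid for $|\rho|\le1/2$. Apply it to the $M\bar m\le n$ eigenvalues of the matrices $\theta^2Y_jX_j$. By (10) and (11), the first sum differs from $\theta^2\langle X,Y\rangle$ by at most $\theta^4n^5q^4\le\theta^2/5$. So (12) is within $3/10$ of $\langle X,Y\rangle$. ∎

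The third result bounds the information needed to predict an inner product.

**Lemma 7.** *Let $q\ge5$ be prime, let $7\le D\le q^2$, and let $X,Y$ be independent and uniform in $\mathbb F_q^D$. Suppose that $X$ and $Y$ are independent given a random variable $\Pi'$. If some function of $\Pi'$ equals $\langle X,Y\rangle\bmod q$ with probability at least $\alpha$, then*
$$I(X,Y;\Pi')\ge(\alpha-2/q)(D-7)\log_2q-1 .$$

**Proof.** See Appendix A.2. ∎

**Proof of Theorem 3.** Choose $C_0\ge40$ at least as large as the exponent in Lemma 5. The family then lies in $\mathcal R(\tau,\mu)$. Each private variable has entropy $\mathsf H=D\log_2q$. We have
$$\log_2q\ge L/C_0,\qquad d\ge n/5,\qquad M\bar m=\Omega(\min\{k,m\tau L\}).$$
Together with the placement of the columns, this proves (i).

For (ii), let the designated agent evaluate (12), round it, and reduce it modulo $q$. The agent sends the result across the cut, or sends $0$ if (12) is undefined. Call the extended transcript $\Pi'$. By Lemma 6, its last message equals $\langle X,Y\rangle\bmod q$ with probability at least $\alpha$. This message adds at most $\log_2q$ bits of information. Since $7\le D\le n^2\le q^2$, Lemma 7 gives
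$$I(X,Y;\Pi)\ge\Big(\alpha-\frac2q\Big)(D-7)\log_2q-\log_2q-1\ge\Big(\alpha-\frac2q-\frac9D\Big)\mathsf H .$$
Now use $q\ge n$, $D\ge n/5$ and (1). ∎

Theorems 2 and 3 together determine the cost of Problem 2.

**Corollary 1.** *Let $n,\tau\ge C_0$ and $\mu\ge n^{C_0}$, for a sufficiently large absolute constant $C_0$. Consider coordinate data on a graph with a link whose removal leaves two components of at least $n/4$ agents each, such as a path. For each of Problems 2(a) and 2(b), the least possible load is*
$$\Theta\big(nL\min\{n,\ m\tau L\}\big).$$
*This holds for deterministic protocols and for randomized protocols with success probability $2/3$.*

For comparison, summing the rounded shares identifies the plant to accuracy $\mu^{-O(1)}$ with load $O(n^2L)$. Let $\mu$ be a fixed large power of $n$. With one input and a constant $\tau\ge C_0$, control costs only $\Theta(n\log^2n)$ bits. Once $m\tau\ge n/\log n$, it costs $\Theta(n^2\log n)$ bits, and identification is optimal up to a constant factor.

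**Remark.** If one side simply sends its raw samples, the left side of (7) equals $\mathsf H$. For $\alpha=1$, no protocol improves on this by more than a fraction $47/n$. Masking or lengthening the messages does not help. This statement concerns information-theoretic privacy across a cut. It does not exclude privacy based on computational assumptions, or privacy against small coalitions.

**Remark.** Theorem 3 also holds for linear dynamic state feedback of order at most $n$. The derivation of (13) is unchanged when the controller has no pole at the points $\lambda_j$ and $\lambda_j+\eta$. It extends to the remaining controllers by continuity. The degree of $p$ is now at most $2n$, so the error in Lemma 6 is at most $2/5$.

## 7 Robustness

### 7.1 A slow optimal closed loop

The LQR loop may be much slower than the fastest achievable loop. For stabilization, only the achievable speed matters. Let $\mathcal S(\tau,\mu)\supseteq\mathcal R(\tau,\mu)$ consist of the pairs with $\|A\|,\|B\|\le1$ for which $A+BK_0$ is $(\tau,\mu)$-stable for some gain with $\|K_0\|\le\mu$.

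**Proposition 1.** *Under Assumption 1, a deterministic protocol with load $O(nL\min\{n,m\tau L\})$ finds a stabilizing gain for every plant in $\mathcal S(\tau,\mu)$. Hence Corollary 1 also holds for stabilization over this class.*

**Proof.** Take $T=C\tau L$ and $\epsilon=\mu^{-C}$, and choose $\nu=O(T)$ by (F3) with $a=1$. The agents compute $\tilde A^j\tilde B$ for $j\le\nu$. By a fixed rule, they then select a pair $(A',K)$ such that

- $\|A'\|\le2$ and $\|K\|\le\mu$;
- $A'^j\tilde B=\tilde A^j\tilde B$ for $j\le\nu$;
- $A'+\tilde BK$ is $(2\tau,\mu)$-stable.

Such a pair exists, since $(\tilde A,K_0)$ qualifies by (F1). We show that $K$ stabilizes the true plant.

Put $E=\tilde A-A'$ and $Z(t)=e^{(A'+\tilde BK)t}\tilde B$. Since $EA'^j\tilde B=0$ for $j<\nu$, we have $\|Ee^{A't}\tilde B\|\le8e^{-T}$ on $[0,T]$. Variation of constants gives $\|EZ(t)\|\le8e^{-T}(1+4\mu^2\tau)$ on this interval. For $t>T$ we have $\|EZ(t)\|\le8\mu e^{-t/(2\tau)}$. For large $C$, the Laplace transform $\hat Z$ therefore satisfies
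$$\|E\hat Z(s)\|\le\frac1{8\mu^2\tau},\qquad\|\hat Z(s)\|\le4\mu\tau,\qquad\operatorname{Re}s\ge0 .$$

Let $\Delta=K-K_0$ and $R(s)=(sI-\tilde A-\tilde BK_0)^{-1}$, so that $\|R\|\le2\mu\tau$ on the same half-plane. The equation $(sI-A'-\tilde BK)\hat Z=\tilde B$ gives $\hat Z=R\tilde B(I+\Delta\hat Z)-RE\hat Z$. Consequently,
$$(I-\Delta R\tilde B)(I+\Delta\hat Z)=I-\Delta RE\hat Z .$$
The last term has norm at most $1/2$, so $I-\Delta R\tilde B$ has an inverse of norm at most $\mu^{O(1)}$.

By the Woodbury identity, $\|(sI-\tilde A-\tilde BK)^{-1}\|\le\mu^{O(1)}$ for $\operatorname{Re}s\ge0$, with an exponent independent of $C$. The matrix $A+BK$ is within $2\mu\epsilon$ of $\tilde A+\tilde BK$. It is therefore Hurwitz when $C$ is large. ∎

The selection of $(A',K)$ needs no communication, but we do not claim that it can be computed efficiently.

### 7.2 Private states and inputs

**Proposition 2.** *Suppose that the vectors $\varphi_i$ are private. Replace Assumption 1 by $\kappa^{-1}I\le\Sigma\le I$, with a public $\kappa\le\mu$. Then the upper bounds in Theorem 1(i), Theorem 2 and Proposition 1 hold with the load multiplied by $O(\kappa L)$.*

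**Proof.** We have $[A\ B]=\Psi\Sigma^{-1}$ with $\Psi=\sum_ir_i\varphi_i^\top$, and each agent knows its own term of $\Psi$ and of $\Sigma$. The iteration $y\leftarrow y-\Sigma y+v$ contracts by the factor $1-1/\kappa$. An error $\epsilon'$ in each step thus contributes at most $\kappa\epsilon'$ in total. Hence $O(\kappa L)$ rounded summations give a product with $A$, $A^\top$ or $B$ to accuracy $\mu^{-C}$, for any fixed $C$. Section 4 uses the shares only to obtain such products. ∎

## 8 Conclusions

Across a link that splits the agents evenly, and under the assumptions of Corollary 1, stabilization and LQR design from local data both cost $\Theta(nL\min\{n,m\tau L\})$ bits. Plants with few inputs and a fast closed loop can be controlled with far less communication than identification requires. Beyond the threshold $m\tau L\approx n$, no protocol improves on identification by more than a constant factor in the worst case. On the hard plants, withholding raw samples gives essentially no information-theoretic privacy across the cut.

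Several questions remain open. The lower bounds require $\mu$ to exceed a large fixed power of $n$, so they do not cover conditioning that is bounded independently of the dimension. The bounds for certification differ by a factor $O(L^2)$. We have also not treated noisy data or the total traffic on general graphs.

## Appendix A: Proofs of technical lemmas

### A.1 Proof of Lemma 3

Let $P(t)$ solve (5) for the unperturbed pair, and put $W(t)=\int_0^te^{A_{cl}s}BB^\top e^{A_{cl}^\top s}\,ds$. Equation (2) can be rewritten as
$$A_{cl}(P^*)^{-1}+(P^*)^{-1}A_{cl}^\top+(P^*)^{-2}+BB^\top=0 .$$
Since $\|P^*\|\le\mu$ and $\|A_{cl}\|\le2\mu$, it follows that
$$(P^*)^{-1}-W(t)\ \ge\ \int_0^\infty e^{A_{cl}s}(P^*)^{-2}e^{A_{cl}^\top s}\,ds\ \ge\ \frac1{4\mu^3}I .$$

The difference $Z=P^*-P$ solves $\dot Z=A_{cl}^\top Z+ZA_{cl}+ZBB^\top Z$ with $Z(0)=P^*$. Differentiation verifies the classical formula (see [25])
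$$P^*-P(t)=e^{A_{cl}^\top t}\big((P^*)^{-1}-W(t)\big)^{-1}e^{A_{cl}t}.$$
Thus $0\le P^*-P(t)\le4\mu^5e^{-2t/\tau}I$.

Now consider an interval $[0,t]$ on which $\|\tilde P\|\le2\mu$. On it, $\tilde P$ solves the Riccati equation of $(A,B)$ with the time-varying state weight $I+E$, where
$$E=(\tilde A-A)^\top\tilde P+\tilde P(\tilde A-A)-\tilde P(\tilde B\tilde B^\top-BB^\top)\tilde P .$$
We have $\|E\|\le\vartheta:=16\mu^2\epsilon\le1/2$. For every input, the cost with this weight is between $1-\vartheta$ and $1+\vartheta$ times the cost with weight $I$. Minimizing over inputs gives
$$(1-\vartheta)P(t)\le\tilde P(t)\le(1+\vartheta)P(t).$$
In particular $\|\tilde P(t)\|\le3\mu/2$, so by continuity the value $2\mu$ is never reached. Hence $\|\tilde P(t)-P(t)\|\le16\mu^3\epsilon$ for all $t$. ∎

### A.2 Proof of Lemma 7

For $t\ne0$ in $\mathbb F_q$, the matrix $[e^{2\pi\mathrm it\langle x,y\rangle/q}]_{x,y}$ has norm $q^{D/2}$. Expanding the indicator of $\langle x,y\rangle=c$ in characters gives, for nonnegative functions $f'$ and $g'$,
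$$\sum_{\langle x,y\rangle=c}f'(x)g'(y)\le\frac{\|f'\|_1\|g'\|_1}q+q^{D/2}\|f'\|_2\|g'\|_2.\tag{15}$$

Fix a value of $\Pi'$. Let $f$ and $g$ be the conditional laws of $X$ and $Y$, and let $c$ be the predicted inner product. Call a pair $(x,y)$ *light* if $f(x)g(y)<q^{-D-7}$.

For $j\ge0$, let $f_j$ be the restriction of $f$ to $\{q^{-j-1}<f\le q^{-j}\}$, and let $g_j$ be the restriction of $g$ to $\{g<q^{j-D-6}\}$. Every light pair of positive probability has $f_j(x)g_j(y)>0$ for some $j$. Moreover,
$$\|f_j\|_2^2\le q^{-j}\|f_j\|_1,\qquad\|g_j\|_2^2\le q^{j-D-6}.$$
Summing (15) over $j$ shows that the conditional probability of a light pair with inner product $c$ is at most
$$\frac1q+q^{-3}\sum_{j\ge0}\|f_j\|_1^{1/2}.$$
The terms with $j\le D$ sum to at most $\sqrt{D+1}\le q+1$. For $j>D$ we have $\|f_j\|_1\le q^{D-j}$, so the remaining terms sum to at most $1$. The probability is therefore at most $2/q$.

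Averaging over $\Pi'$, the pair $(X,Y)$ fails to be light with probability at least $\alpha-2/q$. On that event, the information density
$$\iota=\log_2\big(q^{2D}f(X)g(Y)\big)$$
is at least $(D-7)\log_2q$. The negative part of $\iota$ has expectation at most $\max_{0<t\le1}t\log_2(1/t)\le1$. Since $I(X,Y;\Pi')=\mathbb E\,\iota$, the claim follows. ∎
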